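# Convergence in Synergistic Congestion Games Without a Potential Function

Claude

*Autonomous unpublished manuscript*

## Abstract

In a synergistic congestion game, finitely many agents choose sets of resources whose costs are non-increasing in their load. Bläsius et al. proved that impact-blind best response reaches an equilibrium in such games, even when agents move simultaneously. Their proof bounds the change of Rosenthal's potential.

We give a shorter, self-contained proof with no potential function and no case distinction. A best-response cycle would give some resource a cyclic sequence of loads with positive anticipated saving. Deleting the largest load never lowers this saving, yet a sequence of length one saves nothing. The proof covers arbitrary strategy sets, real-valued non-increasing costs, and any schedule in which each round includes an agent who can improve.

## 1 Introduction

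When travelers share vehicles, a road becomes more attractive as more people use it. Bläsius, Feilhauer, Jung, Laupichler, Sanders, and Zündorf [1] model this as *synergistic traffic assignment* (STA), a congestion game on a road network with non-increasing edge costs. Their algorithm fixes the current edge costs, sends every agent along a shortest path, updates the costs, and repeats. The agents are thus *impact-blind*: they ignore the effect of their move on the costs.

The main theorem of [1], Theorem 4.2, says that this process reaches an equilibrium in every synergistic congestion game, for both simultaneous and sequential updates. The proof starts from the saving that the agents anticipate in a round and regroups it by resources. It then introduces Rosenthal's potential, which sums the costs of each resource over all load levels up to the current one. Finally, it compares the change of this potential with the anticipated saving, once for rising and once for falling load.

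We keep the regrouping, which takes one line, and dispense with the rest. On a cycle, the loads of a resource before the moves and after the moves are the same numbers, shifted by one position. This can be exploited directly. Monotonicity of the costs is then used only once, to see that a product of two differences is non-negative.

**Summary of Contributions**

- A proof of the full convergence theorem of [1] that uses no potential and no external result (Section 4.1)
- An extension to schedules in which agents may switch between tied strategies, provided every agent is active infinitely often (Section 4.2)
- A derivation of the stopping rule of the STA algorithm, and of a round bound for bounded integer costs, from the same argument (Section 5)

Only Sections 3 and 4.1 are needed for the theorem.

## 2 Related Work

The theorem, the model, and the idea of regrouping anticipated savings by resources are due to Bläsius et al. [1]. The term impact-blind goes back to Gadea Harder et al. [2].

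**Potential Arguments.** The only earlier proof of the theorem that we know is the one in [1], based on the potential of Rosenthal [10]. It can be condensed by observing that the potential is concave in the loads and that the current costs form a supergradient. Simultaneous best response then becomes successive linearization for concave minimization, a classical method [5, 11]. The condensed version still has to define the potential and establish its supergradient inequality. Our proof needs neither step.

**Inequalities on Cycles.** The one-resource inequality that we prove is classical. It is the rearrangement inequality [4, Theorem 368] for a cyclic shift. Equivalently, it says that monotone functions of one variable are cyclically monotone. Rockafellar [9, Section 24] relates cyclic monotonicity to the existence of a convex potential, which explains why both routes to the theorem work.

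The induction that deletes an extreme entry is not new either. It is a form of the usual exchange argument, and we recall it from the mechanism design literature following Rochet [8]. Inequalities over a periodic orbit have also been used to restrict the periods of discrete dynamical systems, notably by Poljak and Turzík [6, 7], building on Goles and Olivos [3]. Our contribution is the observation that this elementary argument suffices for the theorem of [1].

## 3 Models and Notation

We use the notation of [1]. A *congestion game* has agents $[k]=\{1,\dots,k\}$ and a finite set $E$ of *resources*. Agent $i$ has a non-empty set $P_i$ of *strategies*, each a subset of $E$. A *profile* $S=(p_1,\dots,p_k)$ selects one strategy per agent, and the *load* $\ell_e(S)$ counts the agents $i$ with $e\in p_i$. Given cost functions $c_e\colon\{0,1,2,\dots\}\to\mathbb R$, we set

$$\operatorname{cost}(p,S)=\sum_{e\in p}c_e(\ell_e(S)).$$

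The game is *synergistic* if every $c_e$ is non-increasing. STA is the special case in which resources are the edges of a graph and $P_i$ consists of the paths from the origin of agent $i$ to their destination.

### 3.1 Impact-Blind Best Response

An *impact-blind best response* of agent $i$ to $S$ is a minimizer of $\operatorname{cost}(\cdot,S)$ over $P_i$. The agent is *content* if $p_i$ is such a minimizer, and $S$ is an *(impact-blind) equilibrium* if everyone is content.

In a *round*, some set of *active* agents switch to impact-blind best responses to $S$, while the others keep their strategies. Call the result $S'=(p_1',\dots,p_k')$. The round is *proper* if some active agent is not content with $S$. The *anticipated saving* is

$$\Delta(S,S')=\sum_{i\in[k]}\bigl(\operatorname{cost}(p_i,S)-\operatorname{cost}(p_i',S)\bigr).$$

In a round, every summand is non-negative, and $\Delta(S,S')>0$ holds exactly if the round is proper.

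The *impact-blind best-response process* performs proper rounds for as long as the profile is not an equilibrium. This is the general setting of the proof in [1]. The *sequential* variant activates one agent who is not content. The *simultaneous* variant activates everyone, so its rounds are automatically proper outside an equilibrium. Ties may be broken arbitrarily.

## 4 Game Analysis

We first prove the convergence theorem and then consider rounds that are not proper.

### 4.1 Convergence of Impact-Blind Best Response

The plan is to assume a cycle, pick a resource on which the agents anticipate a net saving, and shorten the load sequence of that resource until a single entry remains.

**Theorem 4.1** (Bläsius et al. [1])**.** *In a synergistic congestion game, every sequence of proper rounds is finite. Hence impact-blind best response reaches an equilibrium from any initial profile, whether agents move simultaneously, sequentially, or in arbitrary subsets.*

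*Proof.* A resource $e$ occurs in $\ell_e(S)$ strategies of $S$ and in $\ell_e(S')$ strategies of $S'$. Therefore

$$\Delta(S,S')=\sum_{e\in E}c_e(\ell_e(S))\,\bigl(\ell_e(S)-\ell_e(S')\bigr).\tag{1}$$

There are finitely many profiles, so an infinite sequence of proper rounds contains a cycle $S_1,\dots,S_n,S_{n+1}=S_1$. Summing (1) over the cycle gives a positive total, so some resource $e$ contributes positively. With $c=c_e$ and $x_t=\ell_e(S_t)$, this contribution is

$$G=\sum_{t=1}^{n}c(x_t)\,(x_t-x_{t+1})>0.$$

Regard $G$ as a function of the cyclic sequence $x_1,\dots,x_n$. While there are at least two entries, delete a largest entry $y$. If $x$ is its predecessor and $z$ its successor (possibly the same entry), then $G$ changes by

$$c(x)(x-z)-c(x)(x-y)-c(y)(y-z)=\bigl(c(x)-c(y)\bigr)(y-z)\ \ge\ 0,\tag{2}$$

since $y\ge x$, $y\ge z$, and $c$ is non-increasing. Thus $G$ stays positive. But once a single entry $x$ is left, $G=c(x)(x-x)=0$, a contradiction. ∎

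The deletions act only on a list of numbers, so the shortened lists need not come from profiles of the game. In particular, the last paragraph of the proof shows that $G\le 0$ for *every* cyclic sequence of loads. We reuse this fact below.

### 4.2 Ties

One may also allow rounds in which only content agents are active and switch between equally cheap strategies. The profile may then keep changing forever, but the equality case of (2) shows that the costs settle.

**Corollary 4.2.** *In a synergistic congestion game, consider an infinite sequence of rounds, proper or not, in which every agent is active infinitely often. From some round on, the cost of each resource is constant and every profile is an equilibrium.*

*Proof.* From some time $t_0$ on, only profiles that occur infinitely often are visited, so every later round lies on a cycle. The savings on such a cycle have a non-negative sum, while every resource has $G\le0$. By (1), every resource has $G=0$. Hence all of its deletions satisfy (2) with equality.

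Fix a resource with cost function $c$, and let $m$ be the entry that survives the deletions. Suppose some entry has a cost different from $c(m)$, and let $y$ be the last such entry to be deleted. Its neighbors at that moment satisfy $c(x)=c(z)=c(m)\ne c(y)$ and $x,z\le y$. This forces $c(x)>c(y)$ and $y>z$, so (2) is strict, a contradiction.

All resource costs are therefore constant from $t_0$ on, and so are the sets of best responses. Each agent is content forever after their next activation. ∎

## 5 STA Algorithm

The algorithm of [1] performs simultaneous rounds and stops when the load vector does not change. Two facts about it follow from the argument above.

**Stopping rule.** If a simultaneous round from $S$ to $S'$ preserves all loads, then $S'$ consists of best responses to its own costs and is an equilibrium. Such a round occurs under either of two natural tie-breaking rules. If content agents keep their paths, this follows from Theorem 4.1. If the path chosen by each agent depends only on the current edge costs, it follows from Corollary 4.2.

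**Number of rounds.** Let $S_1,\dots,S_n$ be connected by proper rounds, and close the sequence artificially by setting $S_{n+1}=S_1$. Identity (1) holds for any two profiles, and $G\le0$ for each resource. Thus

$$\sum_{t=1}^{n-1}\Delta(S_t,S_{t+1})\ \le\ -\Delta(S_n,S_1)=\sum_{e\in E}c_e(\ell_e(S_n))\,\bigl(\ell_e(S_1)-\ell_e(S_n)\bigr).$$

If all costs are integers in $[0,C]$, each summand on the left is at least $1$, so there are at most $k\,|E|\,C$ proper rounds. The potential argument also yields this bound.

## 6 Conclusions and Future Work

Convergence of impact-blind best response in synergistic congestion games follows from the double count (1) and the factorization (2). The argument does not explain why fewer than 20 iterations sufficed in the Stuttgart experiments of [1]. It would be interesting to find properties of road networks and travel demand that guarantee such fast convergence.
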